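# A Direct Proof of the Furi-Vignoli Characterization of Levitin-Polyak Well-Posedness for Vector Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Zhang, Jiang, and Huang that a solvable vector quasivariational inequality with functional constraints is Levitin-Polyak well posed exactly when the measure of noncompactness of its approximate solution sets tends to zero. The hypotheses are theirs (a Banach space, continuous data, and a closed, lower semicontinuous constraint map), except that the solution set is not assumed compact. The proof uses no gap function, Hausdorff distance, or intersection theorem.

## 1. Introduction

Quasivariational inequalities describe equilibria of games in which the strategies open to one player depend on the choices of the others [1]. Variational inequalities with values in an ordered vector space go back to Giannessi [2]. Zhang, Jiang, and Huang [3] studied the following problem, which has both features and a functional constraint.

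All vector spaces are real. The data are a nonempty closed subset $X_1$ of a normed space $X$, a nonempty closed subset $K$ of a metric space $Z$, and a closed convex cone $C\ne Y$ with nonempty interior in a locally convex space $Y$. We are also given a continuous map $g:X_1\to Z$, a map $S:X_1\to2^{X_1}$ with nonempty values, and a map $F$ from $X_1$ to the space $L(X,Y)$ of continuous linear operators. The closed set
$$X_0=\{x\in X_1:g(x)\in K\}$$
is assumed nonempty. The problem is to find $\bar x\in X_0$ with
$$\bar x\in S(\bar x),\qquad \langle F(\bar x),y-\bar x\rangle\notin-\operatorname{int}C\quad\forall y\in S(\bar x).\tag{VQVI}$$
Its solutions form a set $\bar X$.

Well-posedness asks that approximate solutions accumulate at exact ones. Tikhonov [4] considered feasible approximations, and Levitin and Polyak [5] allowed small violations of the constraints. Furi and Vignoli [6] brought the measure of noncompactness into the subject. Functional constraints were treated in [7, 8] for optimization problems and in [9] for generalized quasivariational inequalities. The results of [3] were followed by work on generalized vector problems [10].

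The central result of [3] is a Furi-Vignoli characterization of Levitin-Polyak (LP) well-posedness, given in two versions as Theorems 3.7 and 3.9. The first is obtained by passing through a gap function to a scalar minimization problem and applying a lemma whose proof is referred to [7]. The proof of the second is referred to [9].

The shortest earlier argument that we know for results of this kind is the one used for split equilibrium problems in [11, Theorems 6 and 7] and [12, Theorems 3.8 and 3.10]. It first characterizes well-posedness by compactness of the solution set together with Hausdorff convergence of the approximate solution sets. Necessity then follows from an estimate relating the Hausdorff distance to the measure of noncompactness. For sufficiency, one shows that the approximate solution sets are closed, identifies their intersection, and invokes Kuratowski's intersection theorem [13], including its assertion of Hausdorff convergence.

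In this paper, we dispense with the intermediate characterization and the tools attached to it. If the measure does not tend to zero, we pick approximate solutions that stay a fixed distance apart. If it does, every approximating sequence has a Cauchy subsequence, and one passage to the limit finishes the proof.

Both devices are classical. They come from the proof that a metric space is totally bounded if and only if each of its sequences has a Cauchy subsequence. The second also underlies Kuratowski's theorem, and similar reasoning is used for asymptotic compactness in the theory of attractors (see, e.g., [14]). Our contribution is the shorter proof that results from applying them directly to (VQVI).

Section 2 reduces the four notions of well-posedness in [3] to a single form. Section 3 proves the characterization. It then proves the two remaining theorems of [3], which are criteria stated in terms of the gap function.

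## 2. Definitions and Preliminaries

Write $d_A$ for the distance to a set $A$, and fix $e\in\operatorname{int}C$. Throughout, $v$ denotes either one of the functions
$$v_1(x)=d_{X_0}(x),\qquad v_2(x)=d_K(g(x)).$$
Each is continuous on $X_1$ and vanishes exactly on $X_0$. For $\epsilon\ge0$, put
$$\Omega(\epsilon)=\{x\in X_1: x\in S(x),\ v(x)\le\epsilon,\ \langle F(x),y-x\rangle+\epsilon e\notin-\operatorname{int}C\ \ \forall y\in S(x)\}.$$
For $v=v_i$, this is the set $\Omega_i(\epsilon)$ of [3]. From the definition and the inclusion $C+\operatorname{int}C\subseteq\operatorname{int}C$, we have
$$\bar X=\Omega(0)\subseteq\Omega(\epsilon)\subseteq\Omega(\epsilon')\qquad(0\le\epsilon\le\epsilon').\tag{2.1}$$

**Definition 2.1.** A sequence $\{x_n\}$ is *approximating* if $x_n\in\Omega(\epsilon_n)$ for some $\epsilon_n\ge0$ with $\epsilon_n\to0$. We call (VQVI) *LP well posed* if $\bar X\neq\emptyset$ and every approximating sequence has a subsequence converging to a point of $\bar X$.

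*Remark 2.2.* This is the type I notion of [3] when $v=v_1$, and the generalized type I notion when $v=v_2$. The corresponding type II sequences must also admit $y_n\in S(x_n)$ with
$$\langle F(x_n),y_n-x_n\rangle-\epsilon_ne\in-C.$$
The choice $y_n=x_n$ always works. Hence types I and II coincide, as do their generalized versions, and Definition 2.1 covers all four notions.

The *Kuratowski measure of noncompactness* $\mu(H)$ of $H\subseteq X$ is the infimum of the numbers $r>0$ such that finitely many sets of diameter less than $r$ cover $H$. It is $+\infty$ if there is no such $r$.

The hypotheses of the main theorem are those of [3].

**Assumption 1.**

(i) $X$ is complete.

(ii) $S$ is closed and lower semicontinuous. That is, whenever $x_n\to x$ in $X_1$, the limit of any convergent sequence $y_n\in S(x_n)$ lies in $S(x)$, and every point of $S(x)$ is such a limit.

(iii) $F$ is continuous.

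*Remark 2.3.* As in [3], condition (iii) is used in the form
$$x_n\to x\text{ in }X_1,\quad z_n\to z\text{ in }X\quad\Longrightarrow\quad\langle F(x_n),z_n\rangle\to\langle F(x),z\rangle.\tag{2.2}$$
No topology on $L(X,Y)$ is named in [3]. For the usual one, uniform convergence on bounded sets, (2.2) is immediate. Given (i), pointwise convergence suffices as well. Indeed, by the Banach-Steinhaus theorem, a pointwise bounded family of continuous linear operators on a Banach space is equicontinuous, so $\langle F(x_n),z_n-z\rangle\to0$.

## 3. Characterizations and Criteria for LP Well-Posedness of (VQVI)

The choices $v=v_2$ and $v=v_1$ in the next theorem give Theorems 3.7 and 3.9 of [3], respectively, without their hypothesis that $\bar X$ is compact. We state it in the form used in [11, 12].

**Theorem 3.1.** *Under Assumption 1, (VQVI) is LP well posed if and only if $\Omega(\epsilon)\ne\emptyset$ for all $\epsilon>0$ and*
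$$\lim_{\epsilon\downarrow0}\mu(\Omega(\epsilon))=0.\tag{3.1}$$
*In particular, when $\bar X\neq\emptyset$, LP well-posedness is equivalent to (3.1).*

*Proof. Necessity.* The sets $\Omega(\epsilon)$ contain $\bar X$, so they are nonempty. If (3.1) fails, then by (2.1) there is $r>0$ with $\mu(\Omega(\epsilon))>2r$ for all $\epsilon>0$. None of these sets can be covered by finitely many balls of radius $r$. We may therefore choose successively
$$x_n\in\Omega(1/n)\quad\text{with}\quad\|x_n-x_k\|\ge r\quad\text{for all }k<n.$$
This approximating sequence has no convergent subsequence, a contradiction.

*Sufficiency.* Let $x_n\in\Omega(\epsilon_n)$ with $\epsilon_n\to0$. For each $k\geq1$, choose $\delta>0$ with $\mu(\Omega(\delta))<1/k$. By (2.1), only finitely many terms lie outside $\Omega(\delta)$, so finitely many sets of diameter less than $1/k$ cover the whole sequence. The pigeonhole principle now gives infinite index sets $N_1\supseteq N_2\supseteq\cdots$ with $\operatorname{diam}\{x_n:n\in N_k\}<1/k$. Increasing indices $n_k\in N_k$ give a Cauchy subsequence. After relabeling, $x_n\to\bar x\in X_1$, since $X$ is complete and $X_1$ is closed.

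Continuity of $v$ gives $v(\bar x)=0$, and closedness of $S$ gives $\bar x\in S(\bar x)$. Given $y\in S(\bar x)$, lower semicontinuity provides $y_n\in S(x_n)$ with $y_n\to y$. By (2.2),
$$\langle F(\bar x),y-\bar x\rangle=\lim_{n\to\infty}\big(\langle F(x_n),y_n-x_n\rangle+\epsilon_ne\big).$$
Every term on the right lies outside the open set $-\operatorname{int}C$, and hence so does the limit. Thus $\bar x\in\bar X$. Approximating sequences exist because each $\Omega(1/n)$ is nonempty, so this also shows that $\bar X\ne\emptyset$. $\square$

The next example exhibits the separated sequence of the necessity proof in a problem with a unique solution.

*Example 3.2.* Take $X=X_1=X_0=\ell^2$, $Y=\mathbb R$, $C=\mathbb R_+$, and $e=1$. Let $S(x)$ be the closed unit ball for every $x$, and let $\langle F(x),z\rangle=\sum_k x(k)z(k)/k$. Assumption 1 holds, and testing with $y=0$ shows that $\bar X=\{0\}$. The unit coordinate vectors $u_n$ satisfy $\langle F(u_n),y-u_n\rangle\ge-2/n$ for $\|y\|\le1$. Hence $u_n\in\Omega(2/n)$, and the problem is not LP well posed.

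We turn to Theorems 3.2 and 3.3 of [3]. The rest of the paper is independent of Theorem 3.1 and of Assumption 1. With $Y^*$ the topological dual of $Y$, define
$$C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},\qquad f(x)=\sup_{y\in S(x)}\ \inf_{\lambda\in C^{*0}}\lambda\langle F(x),x-y\rangle.$$
The following property of the gap function $f$ corresponds to [3, Lemmas 2.6 and 3.4]. We prove it without weak\* compactness.

**Lemma 3.3.** *Let $x\in S(x)$ and $\epsilon\ge0$. Then $f(x)\ge0$, and $x\in\Omega(\epsilon)$ if and only if $\max\{f(x),v(x)\}\le\epsilon$.*

*Proof.* We claim that, for $w\in Y$,
$$w\in\operatorname{int}C\iff\inf_{\lambda\in C^{*0}}\lambda(w)>0.\tag{3.2}$$
If $w\in\operatorname{int}C$, then $w-\delta e\in C$ for some $\delta>0$, so the infimum is at least $\delta$.

If $w\notin\operatorname{int}C$, Hahn-Banach separation of a point from an open convex set gives $\lambda\in Y^*$ with $\lambda(w)<\lambda(u)$ for all $u\in\operatorname{int}C$. Scaling $u$ shows that $\lambda(w)\le0$ and that $\lambda\ge0$ on $\operatorname{int}C$, hence on its closure $C$. Since $\lambda\ne0$ and $e$ is an interior point, $\lambda(e)>0$. Thus $\lambda/\lambda(e)$ belongs to $C^{*0}$ and is nonpositive at $w$. This proves (3.2), and the case $w=0$ shows that $C^{*0}\neq\emptyset$.

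Taking $y=x$ in the definition of $f$ gives $f(x)\ge0$. The second assertion follows by applying (3.2) to $w=\langle F(x),x-y\rangle-\epsilon e$ for each $y\in S(x)$. $\square$

Consider functions $c:[0,\infty)^3\to[0,\infty)$ such that
$$c(0,0,0)=0,\qquad\big[s_n\to0\text{ and }c(t_n,s_n,0)\to0\big]\Longrightarrow t_n\to0.\tag{3.3}$$
The construction of $c$ below is the standard one for such criteria (cf. [8, 9]).

**Theorem 3.4.** *If (VQVI) is LP well posed and $S$ has closed values, then some $c$ with property (3.3) satisfies*
$$|f(x)|\ge c\big(d_{\bar X}(x),v(x),d_{S(x)}(x)\big)\qquad\forall x\in X_1.\tag{3.4}$$
*Conversely, if $\bar X$ is nonempty and compact and such a function $c$ exists, then (VQVI) is LP well posed.*

*Proof.* For the first assertion, set
$$c(t,s,r)=\inf\Big(\{1\}\cup\{|f(x)|:x\in X_1,\ d_{\bar X}(x)=t,\ v(x)=s,\ d_{S(x)}(x)=r\}\Big).$$
Then (3.4) holds. Also $c(0,0,0)=0$, because $f$ vanishes on the nonempty set $\bar X$ by Lemma 3.3.

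Suppose that $s_n\to0$ and $c(t_n,s_n,0)\to0$. Since $S$ has closed values, for large $n$ we can choose $x_n\in S(x_n)$ with $d_{\bar X}(x_n)=t_n$, $v(x_n)=s_n$, and $|f(x_n)|\le c(t_n,s_n,0)+1/n$. By Lemma 3.3, this sequence is approximating. Each of its subsequences therefore has a further subsequence converging to a point of $\bar X$, and so $t_n\to0$.

For the converse, let $x_n\in\Omega(\epsilon_n)$ with $\epsilon_n\to0$. Then $v(x_n)\to0$, and Lemma 3.3 with (3.4) gives
$$0\le c\big(d_{\bar X}(x_n),v(x_n),0\big)\le f(x_n)\le\epsilon_n.$$
By (3.3), $d_{\bar X}(x_n)\to0$. Compactness of $\bar X$ yields a subsequence converging to a point of $\bar X$. $\square$

A closed map has closed values. In view of Remark 2.2, the choices $v=v_1$ and $v=v_2$ therefore give Theorems 3.2 and 3.3 of [3], respectively.
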